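# Best floating point approximation in the energy norm and the limiting accuracy of multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision multigrid attains a relative energy error of order $\varepsilon\kappa^{1/2}$, where $\varepsilon$ is the unit roundoff and $\kappa$ the condition number. This is regarded as optimal because rounding the exact solution can cause the same error. In the energy norm, however, the rounded vector need not be the nearest floating point vector. This paper asks how near the nearest one is. Let each of the $n$ unknowns be measured in a unit drawn at random from $[1,2)$. For every symmetric positive definite matrix and every vector with nonzero entries, we show that an explicit expression in principal minors gives the distance, with any fixed confidence, up to a factor $O(\log^4 2n)$. The only proviso is that $\varepsilon\kappa^{1/2}\log^{7/2}2n$ be small for the matrix scaled by that vector. For uniformly convergent V-cycles with bounded relaxation, coarsening, and complexity parameters, and for $\varepsilon\kappa^{1/2}\le1$, we prove that $\varepsilon\kappa^{1/2}$ is indeed optimal in all units, for most vectors near any smooth, nonlocalized one. For lowest-order $H(\mathrm{div})$ problems on quasi-uniform meshes, it is optimal in the standard units but not in random ones. There, under the same proviso and up to logarithms, the worst-case error has order $\varepsilon\kappa^{1/f}$, where $f$ is the number of faces of a cell, and no units do better. On uniform grids of a cube, explicit units and a linear-time sweep attain this order without logarithms.

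## 1. Introduction

The cost of moving data has made the number of bits per unknown a central design parameter for large linear solvers [1]. For a symmetric positive definite (SPD) system $Ax=b$, this number cannot be less than what is needed to store an acceptable answer. McCormick, Benzaken, and Tamstorf [2] showed that iterative refinement with a multigrid inner solver and sufficiently accurate residuals reaches a relative energy error of order $\varepsilon\kappa^{1/2}$. They called this limiting accuracy optimal, in the sense that rounding the exact solution can be just as harmful. The same scale governs the choice of working precision in [3, 4]. Compact multigrid [5] escapes it by storing multilevel corrections. Our concern is the usual format, with one floating point number per nodal unknown.

Rounding is the best approximation in the Euclidean norm, but not in energy. The example given for optimality in [2] illustrates the difference. It truncates $x=1+y$, where $\|y\|_A<\varepsilon$, and incurs an error of order $\varepsilon\kappa^{1/2}$. Yet the constant vector $1$ is representable and lies within $\varepsilon$ of $x$. We therefore ask: *how far, in energy, is a vector from the nearest floating point vector, and is the limiting accuracy of multigrid optimal by that standard?*

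This is a closest vector problem, a viewpoint used by Brisebarre and Hanrot [6] for the coefficients of polynomial approximations. The standard tool is Babai's nearest plane method [7], which also underlies neural network quantization [8]. Its error is governed by the arithmetic mean of the Cholesky pivots. Ordentlich and Polyanskiy [9] reach the geometric mean by giving different coordinates different numbers of bits, which a fixed format does not allow. Lower bounds come from the volume argument of Kannan and Lovász [10], which Regev and Stephens-Davidowitz [11] and Reis and Rothvoss [12] proved sharp up to logarithms. That bound is a maximum over infinitely many lattice subspaces, and it depends on number-theoretic properties of $A$.

Our main result, Theorem 6.1, removes this dependence by changing the unit of each unknown by a random factor below two. Provided $\varepsilon\kappa^{1/2}$ is polylogarithmically small, only coordinate subspaces then matter, and principal minors determine the distance up to logarithms. A single random unit for a whole vector is used in [9] to analyze ordinary rounding. The use of incommensurate scales to fill a line with integer combinations is familiar from real interference alignment [13]. The new ingredient here is a Gaussian sum estimate, Lemma 5.1, that avoids losing a power of $n$. This is essential for PDEs, where a factor $\sqrt n$ would erase the whole gain.

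The answer to the second half of the question depends on the problem. Theorem 4.1 shows that bounds on the multigrid parameters of [2] and on the grid complexity force the determinant of $A$ to be large, so that rounding typically cannot be beaten. Theorems 8.1 and 8.2 show that for $H(\mathrm{div})$ problems, which also have optimal multigrid solvers [14], a change of units lowers the exponent $1/2$. It becomes $1/3$ on triangles, $1/4$ on tetrahedra and squares, and $1/6$ on cubes.

Section 2 collects notation and cited results. Section 3 proves a lower bound, which Section 4 applies to V-cycles. Sections 5 and 6 establish the matching upper bound. Section 7 introduces the $H(\mathrm{div})$ problem and a rounding algorithm, Section 8 analyzes them, and Section 9 concludes.

## 2. Floating Point Estimates

Let $\varepsilon\le1/4$ be a power of two. As in [2], we ignore overflow and underflow, so the floating point numbers are
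$$\mathbb F=\{a2^j:\ a,j\in\mathbb Z,\ |a|\le1/\varepsilon\}.$$
This set is invariant under doubling and has $1/(2\varepsilon)$ elements in $[1,2)$. Its elements $z\ge1$ are multiples of $2\varepsilon$, and consecutive positive elements $z<z'$ satisfy $z'-z\ge\varepsilon z$.

A choice of *units* is a diagonal matrix $D$ with entries $D_i\in[1,2)$. The representable vectors are then $D\mathbb F^n$. Using these units amounts to replacing $A$ by $DAD$, which changes $\kappa$ by at most a factor of four. The units are *random* if the $\log_2D_i$ are independent and uniform on $[0,1)$. By invariance under doubling, every positive diagonal scaling is equivalent to a choice of units, and a fixed scaling does not change the law of $D\mathbb F^n$ for random $D$.

Write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\|A^{1/2}x\|$, $\tau=\varepsilon\kappa^{1/2}(A)$, and $L=\log_2(2n)$. Our subject is
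$$\operatorname{err}_D(x)=\inf_{z\in D\mathbb F^n}\|x-z\|_A .$$
Rounding each entry to nearest gives
$$\operatorname{err}_D(x)\le\varepsilon\|A\|^{1/2}\|x\|\le\tau\|x\|_A. \tag{2.1}$$

For an index set $S$, let $A_S$ denote the principal submatrix, with $\det A_\emptyset=1$. For $S\neq\emptyset$, define
$$g(S)=\big(\det (A^{-1})_S\big)^{-1/|S|}=\Big(\frac{\det A}{\det A_{S^c}}\Big)^{1/|S|},\qquad \Delta(A)=\max_{S\ne\emptyset}|S|\,g(S). \tag{2.2}$$
Thus $g(S)$ is the geometric mean of the eigenvalues of the Schur complement of $A$ on $S$. In particular, $g(S)\le\|A\|$ and $n(\det A)^{1/n}\le\Delta(A)\le\operatorname{tr}A$.

A random set has *intensity* $\nu$ if the expected number of its points in any Borel set is the $\nu$-measure of that set. A product of independent random sets has the product intensity. The letters $c,C$ denote positive constants that may change at each occurrence and are absolute unless stated otherwise.

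Besides classical determinant identities and inequalities [15], we use three known results.

*Correlation* [16]. Suppose a probability measure on the subsets of a finite set satisfies $\mu(S\cup S')\mu(S\cap S')\ge\mu(S)\mu(S')$. The FKG inequality states that increasing functions then have nonnegative covariance. Hence $\mathbb E\prod_i\phi_i\ge\prod_i\mathbb E\phi_i$ for nonnegative $\phi_i$ that are all increasing or all decreasing.

*Poisson summation.* For a lattice $\mathcal M$ of rank $k$, any vector $y_0$, and any $s>0$,
$$\sum_{y\in\mathcal M}e^{-\pi\|y+y_0\|^2}\le\sum_{y\in\mathcal M}e^{-\pi\|y\|^2},\qquad \sum_{y\in\mathcal M}e^{-\pi s^2\|y\|^2}\ge\frac{s^{-k}}{\det\mathcal M}. \tag{2.3}$$

*Subspace flatness* [12, Theorem 3]. Let $\Lambda\subset\mathbb R^n$ be a lattice of full rank with dual $\Lambda^*$, and let $\mathcal K$ be a symmetric convex body. Suppose that for every subspace $W$ of dimension $k\ge1$ spanned by vectors of $\Lambda^*$, the orthogonal projection $\Pi_W$ satisfies
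$$\operatorname{vol}_k(\Pi_W\mathcal K)\ge\det(\Pi_W\Lambda)=1/\det(\Lambda^*\cap W). \tag{2.4}$$
Then $\Lambda+CL^3\mathcal K=\mathbb R^n$.

## 3. Accuracy Theory: Lower Bound

No lower bound can hold for all $x$ and $D$, since $x$ may be representable. We therefore randomize either the units or the last bit of $x$. The proof is the volume argument of [10], adapted to the fact that $\mathbb F$ becomes arbitrarily fine near zero.

**Lemma 3.1.** *Volume.* Assume that $\tau\le1$. Let $|S|=k\ge1$, and let $v$ satisfy $|v_i|\ge1$ for $i\in S$. Suppose that either

(a) $x=v$ and $D$ is random, or

(b) $D$ is fixed and $x_i=v_i(1+\varepsilon\zeta_i)$, with the $\zeta_i$ independent and uniform on $[-1,1]$.

Then, for $0<p\le1$,
$$\Pr\Big[\operatorname{err}_D(x)<\frac{p\,\varepsilon}{100}\sqrt{k\,g(S)}\Big]\le p^{\lceil k/2\rceil}.$$

*Proof.* The sets $D_i\mathbb F-x_i$ are independent. We claim that, for $i\in S$, their intensities have density at most $3/\varepsilon$ on $[-\frac14,\frac14]$. In case (a), $D_i\mathbb F$ has density $1/(2\varepsilon|z|\ln2)$ at $z\ne0$, and only $|z|\ge3/4$ is relevant. In case (b), the density at $\delta$ is $1/(2\varepsilon|v_i|)$ times the number of points of $D_i\mathbb F$ within $\varepsilon|v_i|$ of $v_i+\delta$. These points have magnitude at least $|v_i|/2$ and hence spacing at least $\varepsilon|v_i|/2$, so there are at most five.

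Put $g=g(S)$, $y=g/\|A\|\le1$, and $r=p\varepsilon\sqrt{kg}/100$. Suppose that $z\in D\mathbb F^n$ and that $\delta=z-x$ satisfies $\|\delta\|_A<r$. Then $\|\delta\|^2\le10^{-4}\tau^2yk$, so at most $yk/2$ entries of $\delta$ exceed $1/4$ in magnitude. Hence there is a set $S'\subseteq S$ of size $k'\ge k-yk/2\ge k/2$ on which $|\delta_i|\le1/4$. The restriction $\delta'$ of $\delta$ to $S'$ lies in the ellipsoid
$$\delta'^T\big((A^{-1})_{S'}\big)^{-1}\delta'\le r^2,$$
because the left side is the least squared energy of any extension of $\delta'$.

Schur complements within $A^{-1}$ have eigenvalues at least $1/\|A\|$, and $y^{-y}\le e^{1/e}$. Therefore
$$\det(A^{-1})_{S'}\le g^{-k}\|A\|^{k-k'}=g^{-k'}y^{-(k-k')}\le g^{-k'}e^{k/5}.$$
The unit ball in $\mathbb R^{k'}$ has volume at most $(2\pi e/k')^{k'/2}$. For a fixed $S'$, the expected number of possible $\delta'$ is thus at most
$$(3/\varepsilon)^{k'}(2\pi er^2/k')^{k'/2}g^{-k'/2}e^{k/10}\le(0.18\,p)^{k'}e^{k/10}.$$
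The lemma follows by summing over at most $2^k$ sets $S'$ and noting that $2e^{1/10}\sqrt{0.18}<1$. ∎

## 4. Accuracy Theory: Multigrid V-cycle

We use the algebraic setting of [2]. Level $j\in\{1,\dots,\ell\}$ has an SPD matrix $A_j$ of order $n_j$ and a relaxation matrix $M_j$, with $A_\ell=A$. For $j\ge2$, the interpolation $P_j$ has full column rank, $A_{j-1}=P_j^TA_jP_j$, and $T_j=I-P_jA_{j-1}^{-1}P_j^TA_j$. The error propagation matrices of the V-cycle are
$$V_1=I-M_1A_1,\qquad V_j=(P_jV_{j-1}A_{j-1}^{-1}P_j^TA_j+T_j)(I-M_jA_j).$$
Assume that, on all levels where the quantities are defined,
$$\|V_j\|_{A_j}\le\rho<1,\quad \|A_j\|\|M_j\|\le\sigma,\quad \kappa(P_j^TP_j)\le\kappa_P,\quad \frac{\kappa(A_j)}{\kappa(A_{j-1})}\le\theta,\quad \sum_{j<\ell}n_j\le\eta n, \tag{4.1}$$
where $\theta\ge1$. The first three bounds are among those assumed in [2]. The fourth bounds the pseudo mesh coarsening factor of [2] from above, and the fifth bounds the grid complexity.

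**Theorem 4.1.** *Optimality of Rounding.* Under (4.1),
$$(\det A)^{1/n}\ge g_0\|A\|,\qquad g_0=\frac{1-\rho}{\sigma}(\theta\kappa_P)^{-\eta}. \tag{4.2}$$
Suppose also that $\tau\le1$ and that, for some $\alpha>0$, at least $\alpha n$ entries of $v\ne0$ satisfy $|v_i|\ge\alpha\|v\|/\sqrt n$. Fix any units $D$, and perturb $v$ to $x$ as in Lemma 3.1(b). Then, with probability at least $1-2^{-\alpha n/2}$,
$$\operatorname{err}_D(x)\ge c_1\varepsilon\|A\|^{1/2}\|v\|,\qquad c_1=\alpha^{3/2}g_0^{1/(2\alpha)}/200. \tag{4.3}$$
If $v$ is smooth in the sense that $\|v\|_A\le C_2\lambda_{\min}^{1/2}(A)\|v\|$, then (4.3) implies that
$$\operatorname{err}_D(x)\ge\frac{c_1}{1+C_2}\,\varepsilon\kappa^{1/2}(A)\,\|x\|_A .$$

*Proof.* Set $P_1=0$, $T_1=I$, and $n_0=0$. Suppose that $P_j^Tr=0$, and let $y=A_j^{-1}r$. Then $y$ is energy-orthogonal to the range of $P_j$, so $T_jy=y$ and
$$\rho\|y\|_{A_j}^2\ge\langle V_jy,y\rangle_{A_j}=\|y\|_{A_j}^2-r^TM_jr .$$
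It follows that
$$r^TA_j^{-1}r\le\frac{\sigma}{(1-\rho)\|A_j\|}\|r\|^2 .$$
Let the columns of $Q$ and $Q_\perp$ be orthonormal bases of the range of $P_j$ and of its orthogonal complement. Jacobi's identity gives
$$\det A_j=\frac{\det(Q^TA_jQ)}{\det(Q_\perp^TA_j^{-1}Q_\perp)}\ge\frac{\det A_{j-1}}{\|P_j\|^{2n_{j-1}}}\Big(\frac{(1-\rho)\|A_j\|}{\sigma}\Big)^{n_j-n_{j-1}},$$
where the first factor on the right is $1$ for $j=1$. For $j\ge2$, we also have
$$\|A_{j-1}\|\ge\kappa(A_{j-1})\lambda_{\min}(A_j)\lambda_{\min}(P_j^TP_j)\ge\frac{\|A_j\|\|P_j\|^2}{\theta\kappa_P}.$$
Hence
$$\det\frac{A_j}{\|A_j\|}\ge(\theta\kappa_P)^{-n_{j-1}}\Big(\frac{1-\rho}{\sigma}\Big)^{n_j-n_{j-1}}\det\frac{A_{j-1}}{\|A_{j-1}\|},$$
and multiplying over the levels proves (4.2). In particular, $g_0\le1$.

Since $D$ is arbitrary, we may rescale $v$ so that $\alpha\|v\|=\sqrt n$. The set $S=\{i:|v_i|\ge1\}$ then has size $k\ge\alpha n$. From (2.2), (4.2), and $\det A_{S^c}\le\|A\|^{n-k}$, we get $g(S)\ge g_0^{1/\alpha}\|A\|$. Lemma 3.1 with $p=1/2$ yields (4.3). The last claim follows from
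$$\|x\|_A\le\|v\|_A+\varepsilon\|A\|^{1/2}\|v\|\le(C_2+1)\lambda_{\min}^{1/2}(A)\|v\|. \qquad ∎$$

**Remark 4.2.** *Limiting Accuracy.* Theorem 4.1 justifies the optimality claim of [2] in a stronger sense than was asserted there. For these solutions, no algorithm that returns an $\varepsilon$-precision vector can improve on (2.1) by more than a constant, whatever its cost or internal precision.

## 5. Lattice Estimates

To apply (2.4), we must exclude dense sublattices of the dual lattice. Let the $\log_2u_i$ be independent and uniform on $[0,1]$. For an SPD matrix $G$, define the random sum
$$\Theta(G)=\sum_{w\in u_1\mathbb Z\times\dots\times u_n\mathbb Z}e^{-\pi w^TGw}.$$

**Lemma 5.1.** *Gaussian Sums.* If every principal minor of the $n\times n$ SPD matrix $G$ is at least $1$, then
$$\ln\mathbb E\,\Theta(s^2G)\le Cn\,\frac{\ln(2+s)}{s^2}\qquad\text{for all }s>0.$$

*Proof.* The intensity of $u_i\mathbb Z$ has a unit mass $\delta_0$ at the origin. Its density at $w\neq0$ is $1/(|w|\ln2)$ times the number of integers in $(|w|/2,|w|]$. It is therefore dominated by
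$$\nu_{\rm hi}=\delta_0+\tfrac32\mathbf 1_{|w|\ge1}\,dw\le\delta_0+2\,dw.$$
Write $\omega(S)=(\det G_S)^{-1/2}\le1$. Expanding the product measure according to the support $S$ of $w$ gives
$$\mathbb E\,\Theta(s^2G)\le\sum_S(2/s)^{|S|}\omega(S)\le e^{2n/s}. \tag{5.1}$$
This proves the lemma for $s\le64$. Assume from now on that $s>64$, and put $\lambda=2(1+1/s)/s<1/6$. We gain the second power of $s$ in four steps.

*Step 1 (Exceptional indices).* For $t>0$ and an index set $U$, let
$$Z_t(U)=\sum_{S\subseteq U^c}t^{|S|}\omega(U\cup S)\le e^{tn}.$$
Fix a set $U$ that maximizes $e^{-|U|}Z_\lambda(U)$, in the manner of the core of a spread family [17]. Since $Z_\lambda(\emptyset)\ge1$, we have $Z_\lambda(U)\ge e^{|U|}$, and thus $|U|\le\lambda n$.

Define a probability measure on the subsets of $U^c$ by
$$\mu_t(S)=t^{|S|}\omega(U\cup S)/Z_t(U).$$
It satisfies the FKG condition by Koteljanskii's inequality, $\det G_{S\cup S'}\det G_{S\cap S'}\le\det G_S\det G_{S'}$. For $J\subseteq U^c$,
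$$\mu_t(J\subseteq S)=t^{|J|}Z_t(U\cup J)/Z_t(U).$$
Let $J_t=\{i\notin U:\mu_t(i\in S)>et\}$. The maximality of $U$ implies that $J_\lambda=\emptyset$. For $t\ge\lambda$, we have $Z_t(U)\ge1$, so FKG gives
$$(et)^{|J_t|}\le\mu_t(J_t\subseteq S)\le t^{|J_t|}e^{tn}.$$
Hence $|J_t|\le tn$.

For $i\notin U$, let $t_i$ be the largest $t\in\{\lambda,2\lambda,4\lambda,\dots\}\cap(0,\frac16]$ with $i\notin J_t$. Either $t_i>1/12$ or $i\in J_{2t_i}$. Therefore
$$\sum_{i\notin U}\frac1{t_i}\le12n+2n\log_2(1/\lambda). \tag{5.2}$$

*Step 2 (A tail bound).* Fix $i\notin U$, and set
$$m_i(S)=\frac{\omega(U\cup S\cup\{i\})}{\omega((U\cup S)\setminus\{i\})}.$$
This function is increasing in $S$, again by Koteljanskii's inequality. Let $\mu_t^i$ be $\mu_t$ conditioned on $i\notin S$, with expectation $\mathbb E_t^i$. This measure also satisfies the FKG condition. We have
$$t\,\mathbb E_t^im_i=\mu_t(i\in S)/\mu_t(i\notin S),$$
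so $\mathbb E_{t_i}^im_i\le e/(1-e/6)\le6$.

For $a\ge12$, the increasing event $E=\{m_i>a\}$ thus has $\mu_{t_i}^i(E)\le1/2$. The function $|S|-\mathbf 1_E(S)$ is increasing too, so FKG yields
$$t\frac{d}{dt}\mu_t^i(E)=\operatorname{Cov}(\mathbf 1_E,|S|)\ge\operatorname{Var}(\mathbf 1_E)=\mu_t^i(E)\big(1-\mu_t^i(E)\big).$$
In other words, the odds of $E$ divided by $t$ are nondecreasing in $t$. Hence $\mu_\lambda^i(E)\le(2\lambda/t_i)\mu_{t_i}^i(E)$. Integrating over $a\ge12$ gives
$$\mathbb E_\lambda^i(m_i-12)_+\le12\lambda/t_i. \tag{5.3}$$

*Step 3 (Reduction to a ratio).* Let $G'$ be the Schur complement of $G_U$ in $G$. For a measure $\nu$ on $\mathbb R$, write
$$\mathcal I(\nu)=\int e^{-\pi s^2w^TG'w}\prod_{i\notin U}\nu(dw_i).$$
In $\mathbb E\,\Theta(s^2G)$, bound the intensity by $\delta_0+2\,dw$ on $U$ and by $\nu_{\rm hi}$ elsewhere. Integrating over the coordinates in $J\subseteq U$, with those in $U\setminus J$ set to zero, produces a factor $(2/s)^{|J|}\omega(J)$. It leaves a quadratic form at least as large as that of $s^2G'$. Thus
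$$\mathbb E\,\Theta(s^2G)\le(1+2/s)^{|U|}\mathcal I(\nu_{\rm hi})\le e^{\lambda^2n}\mathcal I(\nu_{\rm hi}). \tag{5.4}$$

Introduce $\nu_{\rm lo}=\delta_0+2e^{-\pi sw^2}dw$ and $\nu_{\rm all}=\delta_0+\lambda s\,dw$. Apart from $\delta_0$, the convolution $\nu_{\rm hi}*\nu_{\rm lo}$ has density
$$2e^{-\pi sw^2}+\tfrac32\mathbf 1_{|w|\ge1}+3\int_{|w-v|\ge1}e^{-\pi sv^2}dv .$$
For $|w|\le1/2$, this is at most $2+3s^{-1/2}e^{-\pi s/4}\le\lambda s$. For $|w|>1/2$, it is at most $2e^{-16\pi}+\frac32+\frac38<2$. Hence $\nu_{\rm hi}*\nu_{\rm lo}\le\nu_{\rm all}$.

Now write $\mathcal I(\nu_{\rm hi}*\nu_{\rm lo})$ as a double integral over $w$ and $w'$. Averaging over the symmetry $w'\mapsto-w'$ turns the cross term into $\cosh(2\pi s^2w^TG'w')\ge1$. We conclude that
$$\mathcal I(\nu_{\rm hi})\,\mathcal I(\nu_{\rm lo})\le\mathcal I(\nu_{\rm all}). \tag{5.5}$$

*Step 4 (Estimate of the ratio).* Expanding by supports gives
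$$\mathcal I(\nu_{\rm all})=\sum_S\lambda^{|S|}(\det G'_S)^{-1/2},\qquad \mathcal I(\nu_{\rm lo})=\sum_S2^{|S|}\det(s^2G'_S+sI)^{-1/2}.$$
The terms of the first sum are proportional to $\mu_\lambda(S)$. Writing $\mathbb E_\lambda$ for the expectation under $\mu_\lambda$, we get
$$\frac{\mathcal I(\nu_{\rm lo})}{\mathcal I(\nu_{\rm all})}=\mathbb E_\lambda\Big[(1+1/s)^{-|S|}\det\big(I+(G'_S)^{-1}/s\big)^{-1/2}\Big].$$
The diagonal entries of $(G'_S)^{-1}$ are the numbers $m_i(S)^2$. Define $\phi_i(S)=1$ for $i\notin S$, and
$$\phi_i(S)=(1+1/s)^{-1}(1+m_i(S)^2/s)^{-1/2}\qquad\text{for }i\in S.$$
Each $\phi_i$ is decreasing. Hadamard's inequality and then FKG show that
$$\frac{\mathcal I(\nu_{\rm lo})}{\mathcal I(\nu_{\rm all})}\ge\mathbb E_\lambda\prod_{i\notin U}\phi_i\ge\prod_{i\notin U}\mathbb E_\lambda\phi_i. \tag{5.6}$$
Splitting at $m_i=24$ and using (5.3), we find that
$$1-\mathbb E_\lambda\phi_i\le\lambda\,\mathbb E_\lambda^i\Big[m_i\min\Big\{1,\frac{1+m_i^2}{s}\Big\}\Big]\le\lambda\Big(\frac Cs+2\,\mathbb E_\lambda^i(m_i-12)_+\Big)\le\frac{C\lambda^2}{t_i}.$$
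Also $1-\mathbb E_\lambda\phi_i\le\mu_\lambda(i\in S)\le e\lambda<1/2$, so $-\ln\mathbb E_\lambda\phi_i\le C\lambda^2/t_i$. Combining this with (5.2) and (5.4)–(5.6) gives
$$\ln\mathbb E\,\Theta(s^2G)\le\lambda^2n+C\lambda^2\sum_{i\notin U}\frac1{t_i}\le Cn\,\frac{\ln s}{s^2}. \qquad ∎$$

The next lemma applies this estimate to the blocks of the principal partition [18] of the submodular function $\ln\det G_S$.

**Lemma 5.2.** *No Dense Sublattices.* Let $G$ be SPD with $\det G_S\ge|S|^{|S|}$ for all $S\ne\emptyset$, and let $0<p<1$. With probability at least $1-p$, every sublattice $\mathcal M$ of $G^{1/2}\operatorname{diag}(u)\mathbb Z^n$, of any rank $k\ge1$, satisfies
$$(\det\mathcal M)^{-1/k}\le\frac{CL}{p\sqrt k}.$$

*Proof.* Start from $S_0=\emptyset$. Given $S_{j-1}$, choose a nonempty set $B_j\subseteq S_{j-1}^c$ that minimizes
$$\big(\det G_{S_{j-1}\cup B}/\det G_{S_{j-1}}\big)^{1/|B|}$$
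over $B$. Call the minimum $\gamma_j$, set $S_j=S_{j-1}\cup B_j$, and continue until all indices are used. Comparing $B_j$ with $B_j\cup B_{j+1}$ shows that $\gamma_j\le\gamma_{j+1}$. Hence
$$\gamma_j\ge(\det G_{S_j})^{1/|S_j|}\ge|S_j|.$$
Let $G_j$ be the Schur complement of $G_{S_{j-1}}$ in $G_{S_j}$. By the choice of $B_j$, all principal minors of $G_j/|S_j|$ are at least $1$.

Block elimination writes $w^TGw=\sum_j\hat w_j^TG_j\hat w_j$, where $\hat w_j$ is the $j$th block of $w$ plus a linear function of the later blocks. Summing over the blocks in order and using the first bound in (2.3) gives $\Theta(s^2G)\le\prod_j\Theta(s^2G_j)$. These factors are independent, and $\sum_j|B_j|/|S_j|\le1+\ln n\le L$. Lemma 5.1 therefore yields
$$\ln\mathbb E\,\Theta(s^2G)\le CL\,\frac{\ln(2+s\sqrt n)}{s^2}.$$

For a large enough absolute constant $C_1$, the right side is at most $k$ at $s=s_k=C_1L/\sqrt k$. By Markov's inequality, $\Theta(s_k^2G)\le(2e/p)^k$ holds for all $k\le n$, except with probability at most $\sum_k(p/2)^k\le p$. On this event, the second bound in (2.3) gives $(\det\mathcal M)^{-1/k}\le2es_k/p$. ∎

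## 6. Accuracy Theory: General Matrices

Floating point errors are relative, so the answer involves $A$ scaled by the magnitudes of the unknowns. Let $\xi$ be a positive vector, and put $\tilde A=\operatorname{diag}(\xi)A\operatorname{diag}(\xi)$.

**Theorem 6.1.** *Best Approximation.* There are absolute constants $0<c_0\le1$ and $C$ with the following property. Let $A$ be SPD, assume that $\varepsilon\kappa^{1/2}(\tilde A)L^{7/2}\le c_0$, let $D$ be random, and let $0<p<1$.

(i) With probability at least $1-p$, all $x$ with $|x_i|\le\xi_i$ for every $i$ satisfy
$$\operatorname{err}_D(x)\le\frac{CL^4}{p}\,\varepsilon\,\Delta(\tilde A)^{1/2}.$$

(ii) Each $x$ with $|x_i|\ge\xi_i$ for every $i$ satisfies, with probability at least $1-p$,
$$\operatorname{err}_D(x)\ge\frac p{100}\,\varepsilon\,\Delta(\tilde A)^{1/2}.$$

In particular, if $x$ has no zero entries, then both bounds apply with $\xi=|x|$.

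*Proof.* Dividing the unknowns by $\xi$ replaces $A$ by $\tilde A$ and preserves the law of $D\mathbb F^n$. We may thus assume that $\xi_i=1$ for all $i$. Part (ii) is then Lemma 3.1(a) for a maximizing set in (2.2).

For part (i), let $q_i=2\varepsilon D_i$ and $u_i=2/D_i$. Every multiple of $q_i$ of magnitude at most $2$ belongs to $D_i\mathbb F$. Put $\Delta=\Delta(A)$ and $G=\Delta A^{-1}$, so that $\det G_S\ge|S|^{|S|}$. The lattice $\Lambda=A^{1/2}\operatorname{diag}(q)\mathbb Z^n$ has the dual
$$\Lambda^*=\frac1{4\varepsilon\sqrt\Delta}\,G^{1/2}\operatorname{diag}(u)\mathbb Z^n .$$

Suppose that the event of Lemma 5.2 occurs. Let $W$ be a $k$-dimensional subspace spanned by vectors of $\Lambda^*$, and set $\beta=\det(\Lambda^*\cap W)^{-1/k}$. Then
$$\beta\sqrt k\le R:=Cp^{-1}L\varepsilon\sqrt\Delta,\qquad \beta\le4\varepsilon\|A\|^{1/2}. \tag{6.1}$$
The second bound holds because sublattices of $\mathbb Z^n$ have determinant at least $1$, and all singular values of $A^{-1/2}\operatorname{diag}(q)^{-1}$ are at least $1/(4\varepsilon\|A\|^{1/2})$.

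Define
$$\mathcal K=\big\{y:\ \|y\|\le2R,\ \ \|A^{-1/2}y\|_\infty\le4\tau\sqrt{2\ln(8n)}\big\}.$$
Let $y$ be a centered Gaussian vector in $W$ with variance $\beta^2$ in each direction. By (6.1), $\mathbb E\|y\|^2\le R^2$, and each entry of $A^{-1/2}y$ has standard deviation at most $4\tau$. Each of the two conditions defining $\mathcal K$ therefore fails with probability at most $1/4$. The density of $y$ is at most $(2\pi\beta^2)^{-k/2}$, so
$$\operatorname{vol}_k(\Pi_W\mathcal K)\ge\operatorname{vol}_k(\mathcal K\cap W)\ge\tfrac12(2\pi)^{k/2}\beta^k\ge\beta^k.$$
This is (2.4), and hence $\Lambda+CL^3\mathcal K=\mathbb R^n$.

Thus, for every $x$, there is a $z\in\operatorname{diag}(q)\mathbb Z^n$ with
$$\|x-z\|_A\le CL^3R,\qquad \|x-z\|_\infty\le C\tau L^{7/2}.$$
The last quantity is at most $1$ if $c_0$ is small enough. For $\|x\|_\infty\le1$, we then have $\|z\|_\infty\le2$, so $z\in D\mathbb F^n$. ∎

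**Remark 6.2.** *Understanding the Bounds.* With random units, entrywise rounding commits independent errors with variances of order $\varepsilon^2x_i^2$. Its mean squared energy error is therefore at least of order $\varepsilon^2\operatorname{tr}\tilde A$, where $\xi=|x|$. Best approximation replaces the trace by $\Delta(\tilde A)$. The exponent $2$ in Lemma 5.1 is what keeps the loss logarithmic. The simple bound (5.1) would put $\sqrt n$ in place of $L$ in Lemma 5.2.

## 7. The $H(\mathrm{div})$ Problem

Consider a conforming quasi-uniform mesh of size $h\le1$ on a bounded domain in $\mathbb R^d$, $d\ge2$. Its $n_c$ cells are either all simplices, with $f=d+1$ faces, or all Cartesian boxes, with $f=2d$ faces. In both cases, every nonempty set of cells has at least $f$ faces on its boundary. There are $n$ faces in all, and we assume that at most $C_bhn$ lie on the boundary of the domain.

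Let $B$ be the signed cell-face incidence matrix. The lowest-order Raviart–Thomas discretization of $(u,v)+(\operatorname{div}u,\operatorname{div}v)$, with face fluxes as unknowns, is spectrally equivalent to a multiple of
$$A=I+h^{-2}B^TB. \tag{7.1}$$
Spectral equivalence affects only constants, so we work with (7.1). Since $n_c<n$ and $f\le\|B\|^2\le2f$, we have $\lambda_{\min}(A)=1$ and $h^{-2}\le\kappa\le(2f+1)h^{-2}$. We measure the worst-case error per unknown by
$$\mathcal E_D=\sup_{\|x\|_\infty\le2}\operatorname{err}_D(x)/\sqrt n .$$
By (2.1), $\mathcal E_D\le2\varepsilon\kappa^{1/2}$ for all $D$. From here on, constants may depend on $d$ and $C_b$.

For the uniform grid on the unit cube, with $h=1/N$, we give an explicit construction. Faces normal to the $k$th axis receive the unit $2^{(k-1)/d}$. For a parameter $K\ge1$, consider the lattice and norm
$$\Gamma=\prod_{k=1}^d2^{(k-1)/d}\,\mathbb Z,\qquad \|w\|_K^2=K^{-2}\|w\|^2+K^{2d-2}\Big(\sum_kw_k\Big)^2 .$$
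Compute once a reduced basis $b_1,\dots,b_d$ in the sense of Hermite. It satisfies $\prod_i\|b_i\|_K\le C\det_K\Gamma$, where the determinant is taken in this norm. Let $\mathcal R(y)$ be obtained by expanding $y\in\mathbb R^d$ in the basis $4\varepsilon b_1,\dots,4\varepsilon b_d$ and rounding the coefficients to the nearest integers.

Index the cells by $a\in\{1,\dots,N\}^d$, and let $x_k(a)$ be the unknown on the upper face of cell $a$ in direction $k$. With $\nabla_k\psi(a)=\psi(a)-\psi(a-e_k)$, we have $Bx=\sum_k\nabla_kx_k$. Extend $x$ to $\{0,\dots,N\}^d$ by assigning zero wherever $(a,k)$ is not a face. The sweep $\mathcal{QS}$ below makes the large part of the error a discrete curl. Its arithmetic is assumed exact.

> **Algorithm 7.1. Quantization Sweep ($\mathcal{QS}$)**
>
> **Input:** $x$ with $\|x\|_\infty\le2$, and $K\ge1$.
>
> 1. Set $\psi_k\leftarrow0$ on $\mathbb Z^d$ for $2\le k\le d$.
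> 2. For each $a\in\{0,\dots,N\}^d$ in lexicographic order:
>    - $y_1\leftarrow x_1(a)-\sum_{k\ge2}\psi_k(a-e_k)$
>    - $y_k\leftarrow x_k(a)+\psi_k(a-e_1)$ for $k\ge2$
>    - $(z_1(a),\dots,z_d(a))\leftarrow\mathcal R(y)$
>    - $\psi_k(a)\leftarrow y_k-z_k(a)$ for $k\ge2$
> 3. Return the values of $z$ on the faces.

## 8. Accuracy Theory: $H(\mathrm{div})$

**Theorem 8.1.** *General Meshes.* Let $A$ be given by (7.1), and assume that $\tau\le1$.

(a) In the standard units, $\mathcal E_I\ge c\,\varepsilon\kappa^{1/2}$.

(b) In all units, $\mathcal E_D\ge c\,\varepsilon\kappa^{1/f}$.

(c) If $\tau L^{7/2}\le c_0$, $D$ is random, and $0<p<1$, then $\mathcal E_D\le Cp^{-1}L^4\varepsilon\kappa^{1/f}$ with probability at least $1-p$.

*Proof.* Form the connected multigraph whose vertices are the cells and one exterior vertex, and whose edges are the faces. Its Laplacian, with the exterior vertex deleted, is $BB^T$.

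For (a), choose a path from each cell to the exterior, and let $J$ be the symmetric difference of these paths. Every cell has an odd number of faces in $J$. Let $x_i=\frac32+\varepsilon\mathbf 1_{i\in J}$, so that every entry of $Bx$ is an odd multiple of $\varepsilon$.

Take any $z\in\mathbb F^n$ and any cell. If $z_i<1$ on one of its faces, then $|x_i-z_i|\ge1/2$ there. Otherwise, its entry of $Bz$ is a multiple of $2\varepsilon$ and differs from that of $Bx$ by at least $\varepsilon$. Each face belongs to at most two cells, so
$$\|x-z\|_A^2\ge n_c\min\{1/8,\ \varepsilon^2h^{-2}\}.$$
Part (a) follows because $n_c\ge n/f$ and $\varepsilon/h\le\tau\le1$.

For (b), the matrix-tree theorem gives $\det(BB^T)\ge1$, so
$$\det A=\det(I+h^{-2}BB^T)\ge h^{-2n_c}.$$
Counting faces gives $fn_c\ge(2-C_bh)n$. Since $h^h\ge e^{-1/e}$, we obtain $(\det A)^{1/n}\ge ch^{-4/f}$. Now apply Lemma 3.1(b) with $v=(1,\dots,1)$, the full index set, and $p=1/2$.

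For (c), Theorem 6.1 with $\xi_i=2$ reduces the claim to
$$\Delta(A)\le2e\,n\,h^{-4/f}. \tag{8.1}$$
Give each face weight $1$, and join each cell to the exterior by an auxiliary edge of weight $h^2$. The weight of a tree is the product of its edge weights. Let $S$ be a set of $k\geq 1$ faces, and let $B'$ be $B$ without the columns in $S$. Then
$$g(S)^k=\frac{\det(h^2I+BB^T)}{\det(h^2I+B'B'^T)}.$$
By the matrix-tree theorem, this is the total weight of all spanning trees divided by the total weight of those that avoid $S$.

Deleting $S$ from the original graph leaves at most $2k/f$ components that miss the exterior vertex. Indeed, each has at least $f$ boundary faces, all of which lie in $S$. Given a spanning tree $T$ of the augmented graph, delete $T\cap S$, and add faces outside $S$ for as long as this is possible without creating a cycle. At most $2k/f$ auxiliary edges then complete a spanning tree $T'$ that avoids $S$. Its weight is at least $h^{4k/f}$ times that of $T$.

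The tree $T$ is determined by $T'$, the set $T\cap S$, and the set of added edges. The added edges are at most $k$ of the $n_c\le n$ edges of $T'$. Each $T'$ thus arises from at most $2^k(en/k)^k$ trees. Hence $g(S)\le(2en/k)h^{-4/f}$, which proves (8.1). ∎

**Theorem 8.2.** *$\mathcal{QS}$.* On the uniform grid of the cube, let $D$ consist of the units $2^{(k-1)/d}$. If $\varepsilon K\le c$, then Algorithm 7.1 returns $z\in D\mathbb F^n$ with
$$\|z-x\|_\infty\le CK\varepsilon,\qquad \|B(z-x)\|_\infty\le CK^{1-d}\varepsilon. \tag{8.2}$$
It uses $O(n)$ operations after the basis reduction. In particular, if $\varepsilon\kappa^{1/(2d)}\le c$, then $\mathcal E_D\le C\varepsilon\kappa^{1/(2d)}$.

*Proof.* Let $0\ne w\in\Gamma$. Since $X^d-2$ is irreducible, $\sum_kw_k$ is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$. Its images under the $d$ embeddings of this field have modulus at most $\sqrt d\,\|w\|$, and their product is a nonzero integer. Hence
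$$1\le\Big|\sum_kw_k\Big|\big(\sqrt d\,\|w\|\big)^{d-1}\le d^{(d-1)/2}\|w\|_K^d .$$
The quadratic form $\|\cdot\|_K^2$ has determinant $K^{-2d}+d$, so $\det_K\Gamma\le C$. The lengths $\|b_i\|_K$ are thus bounded below and have a bounded product, so each is bounded above. It follows that $\|\mathcal R(y)-y\|_K\le C\varepsilon$ for every $y$.

Let $\chi(a)=\sum_k(z_k(a)-y_k)$, where $y$ is the vector formed at $a$. We have just shown that
$$|\psi_k(a)|\le CK\varepsilon,\qquad |\chi(a)|\le CK^{1-d}\varepsilon .$$
The assignments in the algorithm give
$$z_1-x_1=\chi+\sum_{k\ge2}\nabla_k\psi_k,\qquad z_k-x_k=-\nabla_1\psi_k\quad(k\ge2).$$
Difference operators commute, so $B(z-x)=\nabla_1\chi$. This proves (8.2).

If $c$ is small enough, then $\|z\|_\infty\le4$. Each $z_k(a)$ is then $4\varepsilon\,2^{(k-1)/d}$ times an integer of magnitude at most $1/\varepsilon$, so $z\in D\mathbb F^n$. Finally, the choice $K=h^{-1/d}$ gives
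$$\|z-x\|_A^2\le Cn\varepsilon^2\big(K^2+h^{-2}K^{2-2d}\big)\le Cn\varepsilon^2h^{-2/d}. \qquad ∎$$

**Remark 8.3.** *Consequences for Precision.* Since $\|x\|_A\ge\|x\|$, the upper bounds on $\mathcal E_D$ are relative error bounds for vectors with $\sqrt n\|x\|_\infty=O(\|x\|)$. On the cube, storing such a vector to relative energy accuracy $h^q$ therefore takes $(q+1/d)\log_2(1/h)+O(1)$ significant bits. Estimate (2.1) asks for $(q+1)\log_2(1/h)$. There is no conflict with Theorem 4.1. The smoothers of [14] invert $A$ on local divergence-free fields, so $\sigma$ in (4.1) is not bounded for them.

**Remark 8.4.** *Sequential Rounding.* The nearest plane method in the nodal basis does not give this gain in any ordering. If a face is the first face of some cell, its Cholesky pivot is $1+b^T(h^2I+B'B'^T)^{-1}b\ge h^{-2}$, where $b$ is its column of $B$ and $B'$ holds the earlier columns. At least $n_c/2$ faces are of this kind, so the mean pivot has order $\kappa$.

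## 9. Conclusions

When the units are random and $\varepsilon\kappa^{1/2}$ is polylogarithmically small for the scaled matrix, principal minors determine the energy distance to the nearest floating point vector up to logarithms. For hierarchies satisfying (4.1), the limiting accuracy of [2] is optimal for typical smooth, nonlocalized solutions in all units. For the $H(\mathrm{div})$ problem, the optimal worst-case exponent is $1/f$ rather than $1/2$.

We do not claim that the factor $L^4$ is sharp. We treat the units as exact constants and do not count their storage, although the Cartesian construction needs only $d$ of them. The general upper bound proves existence only, and we have given an efficient algorithm only on uniform grids. Finding one for unstructured meshes, and analyzing it as the update step of iterative refinement, remain open.

## References

[1] E. Agullo et al., *Mixed-precision computing for scientific discovery: formats, co-design, and responsible approximation*, arXiv:2609.37137, 2026.

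[2] S. F. McCormick, J. Benzaken, and R. Tamstorf, *Algebraic error analysis for mixed-precision multigrid solvers*, SIAM J. Sci. Comput., 43 (2021), pp. S392–S419.

[3] R. Tamstorf, J. Benzaken, and S. F. McCormick, *Discretization-error-accurate mixed-precision multigrid solvers*, SIAM J. Sci. Comput., 43 (2021).

[4] N. Kohl, S. F. McCormick, and R. Tamstorf, *Multigrid methods using block floating point arithmetic*, arXiv:2307.00124, 2023.

[5] V. Pan and J. Reif, *Compact multigrid*, SIAM J. Sci. Statist. Comput., 13 (1992).

[6] N. Brisebarre and G. Hanrot, *Floating-point $L^2$-approximations to functions*, Proc. 18th IEEE Symposium on Computer Arithmetic, 2007.

[7] L. Babai, *On Lovász' lattice reduction and the nearest lattice point problem*, Combinatorica, 6 (1986).

[8] J. Chen et al., *The geometry of LLM quantization: GPTQ as Babai's nearest plane algorithm*, preprint, 2025.

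[9] O. Ordentlich and Y. Polyanskiy, *High-rate quantized matrix multiplication*, Parts I and II, preprints, 2026. Part I: arXiv:2601.17187.

[10] R. Kannan and L. Lovász, *Covering minima and lattice-point-free convex bodies*, Ann. of Math., 128 (1988).

[11] O. Regev and N. Stephens-Davidowitz, *A reverse Minkowski theorem*, Ann. of Math., 199 (2024).

[12] V. Reis and T. Rothvoss, *The subspace flatness conjecture and faster integer programming*, Proc. FOCS, 2023; arXiv:2303.14605.

[13] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, *Real interference alignment: exploiting the potential of single antenna systems*, IEEE Trans. Inform. Theory, 60 (2014).

[14] D. N. Arnold, R. S. Falk, and R. Winther, *Multigrid in $H(\mathrm{div})$ and $H(\mathrm{curl})$*, Numer. Math., 85 (2000).

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

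[16] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, *Correlation inequalities on some partially ordered sets*, Comm. Math. Phys., 22 (1971).

[17] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math., 194 (2021).

[18] S. Fujishige, *Lexicographically optimal base of a polymatroid with respect to a weight vector*, Math. Oper. Res., 5 (1980).
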